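# Pre-Treatment Fit and the Placebo Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dijcke, Gunsilius and Wright assess distributional synthetic controls with a permutation test that ranks ratios of post- to pre-treatment prediction errors. The test is valid under exchangeable assignment. We show that this guarantee cannot be extended to the linear model that identifies their effects. Consider the quantile-based estimator in that model, with $m$ pre-treatment periods, linearly independent donors, large independent samples from regular distributions, and no treatment effect. If the treated unit is replicated exactly with positive weights, the test returns its smallest possible $p$-value with limiting probability at least $P(F_{1,m}>1)$. This bound is sharp, equals 42.3% for $m=2$, and always exceeds 31.7%. If the fit is inexact but sufficiently close, the probability is near one half. Moreover, every continuous, unit-free ranking of the two errors that is nondecreasing in the post-treatment error either inherits the same bound on its worst-case size, or has no power against $n^{-1/2}$ effects under exact fit. The main tool is a sharp comparison inequality for Gaussian quadratic forms.

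## 1 Introduction

A synthetic control study usually rests on two findings: the treated unit is replicated well before treatment, and it stands out among the placebo units afterwards. The first supports identification and the second supplies a $p$-value. In this paper, we show that for distributional synthetic controls the first finding produces the second with large probability, even when treatment has no effect.

Our starting point is the study of return-to-office mandates by Van Dijcke, Gunsilius and Wright (2026), henceforth VGW. They identify effects through the linear model of Gunsilius (2023), which lets firms select into treatment but requires that the donors replicate the treated firm. For inference, they rank firms by the ratio of post- to pre-treatment Wasserstein errors. This test is also part of the accompanying software (Gunsilius and Van Dijcke, 2025). VGW state its validity under exchangeable assignment. Since they regard mandates as strategic decisions, it matters whether some version of the guarantee survives under the identifying model.

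The obstacle is a second assumption in their paper. Their bootstrap theory requires the donors' quantile functions to be linearly independent, so no donor can be replicated by the others. A placebo error is then dominated by a fixed misfit, which the linear model rescales by the same factor for every firm. All placebo ratios therefore converge to one number. The ratio of a replicated firm is instead a quotient of two sampling errors and stays random. That firm is eventually ranked either first or last.

We establish three results. First, under exact fit with positive weights, we find the sharp lower bound on the probability that it is ranked first. With two pre-treatment quarters and 31 donors, as in VGW's main design, the event $p=1/32$ has limiting null probability at least $1-1/\sqrt3\approx0.423$ at *every* such population. Second, the probability is close to one half at all inexactly fitted populations sufficiently near an exactly fitted one. Discarding a Gaussian null set, as VGW do for the bootstrap, therefore cannot restore validity. Third, no continuous, monotone, unit-free function of the two errors gives a placebo test with both correct size and power at the parametric rate under exact fit. Every slower rate is attainable.

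The work relates to two literatures. The ratio statistic originates with Abadie, Diamond and Hainmueller (2010). Firpo and Possebom (2018) and Lei and Sudijono (2024) study placebo tests under uniform assignment and their sensitivity to non-uniform assignment. Closest to us are Hahn and Shi (2017), who question the symmetry behind the classical test and document size distortions, and Ferman and Pinto (2017), who show that estimating the weights can distort the ratio test. The observation that such tests can over-reject is theirs. We add a sharp bound that holds throughout a class of identified populations, and an impossibility result for a class of statistics.

The second literature concerns extremal probabilities for quadratic forms. Székely and Bakirov (2003) compare a nonnegative Gaussian form with a fixed threshold. He, Luo, Nie and Zhang (2008) and Hallman (2024) give bounds for indefinite forms, and Rinott, Scarsini and Yu (2012) study contests between weighted sums of exponential variables. We need a comparison of two random forms that is sharp for each $m$. Proposition A-1 provides it, and we are not aware of an earlier version.

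Section 2 sets out the model and the test, Section 3 presents the results, and Section 4 concludes. The appendix contains the proofs.

## 2 Approach

### 2.1 Model

Firm $0$ is treated and firms $1,\dots,J$ are donors, with $J\ge2$. There are $T$ periods, of which the first $m$ precede treatment, with $1\le m<T$. Fitting and testing use a quantile range $\mathcal Q=[0,\bar q]$ with $0<\bar q\le1$. Unless marked otherwise, norms and inner products are those of $L^2(\mathcal Q)$.

**Assumption 1.**

1. The untreated quantile function of firm $j$ in period $t$ is $\alpha_t+\beta_tQ_j$, with $\beta_t>0$ and $(\alpha_1,\beta_1)=(0,1)$.
2. Each $Q_j$ lies in $C^1[0,1]$ and has a strictly positive derivative.
3. The functions $Q_1,\dots,Q_J$ are linearly independent in $L^2(\mathcal Q)$, and none equals $Q_0$ there.
4. Each firm-period cell contains $n$ iid observations, and the cells are independent.

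Part 1 is VGW's linear model with positive slopes, after solving its recursion. Part 2 is the compact-support case of their Assumption 1. Part 3 is their condition on the Gram matrix, together with the exclusion of a donor identical to the treated firm. Part 4 is the sampling scheme that their bootstrap imitates.

A *population* is a choice of $(Q_j,\alpha_t,\beta_t)$ satisfying Assumption 1. Limits are taken as $n\to\infty$ with the population fixed. The fit is *exact* if
$$Q_0=\sum_{j=1}^J\lambda_jQ_j\quad\text{on }\mathcal Q$$
for some $\lambda$ in the unit simplex $\Delta^J$. This is the replication condition under which VGW identify the effect. The weights are *positive* if every $\lambda_j>0$, which holds for almost every point of the simplex.

Under the *null*, all observations come from the untreated distributions. An *effect of order* $\delta_n\to0$ replaces $Q_0$ by $Q_0+\delta_nh_t$ in each period $t>m$, for fixed functions $h_t\in C^1[0,1]$.

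### 2.2 Estimation

The pool of firm $0$ consists of the $J$ donors. The pool of a placebo firm $j\ge1$ consists of the other donors, with or without firm $0$. Our results cover both conventions.

In each pre-treatment period, the estimator chooses simplex weights on the pool that minimize the $L^2(\mathcal Q)$ distance to the empirical quantile function $\hat F^{-1}_{jt}$. Any measurable choice of minimizer is allowed. Averaging over these periods gives weights $\hat\lambda^{(j)}$. The prediction errors are
$$d_{jt}=\Big\|\hat F^{-1}_{jt}-\sum_k\hat\lambda^{(j)}_k\hat F^{-1}_{kt}\Big\|,\qquad x_j^2=\frac1m\sum_{t\le m}d_{jt}^2,\qquad y_j^2=\frac1{T-m}\sum_{t>m}d_{jt}^2 .$$
VGW's statistic and $p$-value are
$$r_j=\frac{y_j}{x_j},\qquad p=\frac1{J+1}\sum_{j=0}^J\mathbf 1\{r_j\ge r_0\}.$$
When $p=1/(J+1)$, the test rejects at every level at which it can reject at all.

## 3 Results

### 3.1 The size of the test under exact fit

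For independent chi-square variables, define
$$c_m=P\big(\chi_1^2>\chi_m^2/m\big)=P(F_{1,m}>1).$$
Thus $c_1=0.5$, $c_2\approx0.423$ and $c_3\approx0.391$. Jensen's inequality gives $c_m\ge P(\chi_1^2>1)>0.317$ for all $m$.

**Theorem 1.** *Let Assumption 1 and the null hold, and let the fit be exact. There is a number $\omega$, depending on the population, such that*
$$P\Big(p=\frac1{J+1}\Big)\to\omega,\qquad P(p=1)\to1-\omega .$$

1. *If the weights are positive, then $\omega\ge c_m$.*
2. *For every $J$, $m$ and $T$, the infimum of $\omega$ over populations with positive weights equals $c_m$.*
3. *For every $m$ and $T$, the supremum of $\omega$ over $J$ and over these populations equals $1$.*
4. *If $T=m+1$, then $\omega\ge1/(m+1)$ even when some weights are zero.*

Enlarging the donor pool makes the smallest $p$-value look more impressive and leaves the bound unchanged. Adding pre-treatment periods lowers $c_m$ only slightly. VGW use one post-treatment quarter, so with $m=2$ part 4 gives a bound of one third for sparse weights as well.

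### 3.2 What if the fit is only close?

VGW prove bootstrap validity outside a Gaussian null set of populations. Exact fit is a knife-edge condition, so one might hope to discard it in the same way. The next result rules this out.

**Theorem 2.** *Let $Q_0^\circ,\dots,Q_J^\circ$ come from a population with exact fit, where zero weights are allowed. For every $\varepsilon>0$ there is $\delta>0$ with the following property. At every population with inexact fit and $\max_j\|Q_j-Q_j^\circ\|_{C^1[0,1]}<\delta$, under the null,*
$$\liminf_n P\Big(p=\frac1{J+1}\Big)\ge\frac12-\varepsilon,\qquad\liminf_nP(p=1)\ge\frac12-\varepsilon .$$
*The number $\delta$ does not depend on $m$, $T$ or $(\alpha_t,\beta_t)$.*

To place this in VGW's framework, draw $Q_j(q)=Q_j^\circ(q)+\sum_{k\ge0}2^{-k}g_{jk}q^k$ with independent standard normal $g_{jk}$. This Gaussian law is non-degenerate in $L^2(\mathcal Q)^{J+1}$. It gives positive mass to the neighborhood in Theorem 2 and zero mass to exact fit. Conditioning on the neighborhood yields a law of the kind they allow, under which the conclusion of Theorem 2 holds almost surely.

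### 3.3 Can another statistic do better?

A *score* is a continuous function $S:(0,\infty)^2\to\mathbb R$ that is nondecreasing in its second argument and is *unit-free*, meaning that
$$S(x,y)>S(x',y')\iff S(cx,cy)>S(cx',cy')\qquad\text{for all }c>0 .$$
In words, measuring tenure in years instead of days does not change the ranking of firms. Let $p_S$ be the $p$-value obtained by ranking $S(x_j,y_j)$. Examples are the ratio $y/x$, the difference $y-x$, and the post-treatment error $y$.

**Theorem 3.** *Under Assumption 1, every score satisfies exactly one of the following.*

*(a) At every population with exact fit, $P(p_S=1)\to1$ under the null and under every effect of order $n^{-1/2}$.*

*(b) Take any population with exact fit, let $\omega$ be as in Theorem 1, and let $\varepsilon>0$. After the post-treatment outcomes of all firms are multiplied by a suitable common positive constant, we have under the null*
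$$\liminf_nP\Big(p_S=\frac1{J+1}\Big)\ge\omega-\varepsilon .$$

*Conversely, let $M_n\to\infty$ with $M_n=o(\sqrt n)$. There is a score satisfying (a) for which $P(p_S=1/(J+1))\to1$ at every population with exact fit, under every effect of order $M_n/\sqrt n$ with some $\|h_t\|>0$.*

The rescaling in (b) changes only $(\alpha_t,\beta_t)$, so it gives another population of the model with no treatment effect. A score of type (b) thus has worst-case size at least $c_m$ for each $J$, and worst-case size one over all $J$. A score of type (a) avoids this under exact fit but misses every effect of parametric order. The converse shows that $n^{-1/2}$ is exactly where this trade-off occurs.

### 3.4 Discussion

These results do not contradict validity under exchangeability. Under exact fit and Assumption 1, the treated firm is the only firm that its pool can replicate, so its label is not exchangeable with the others. If the label were assigned uniformly among the same firms, it would land on this one with probability $1/(J+1)$. The design-based guarantee averages over all assignments and allows the false rejections to concentrate on the one for which replication succeeds.

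Several restrictions deserve mention. The limits describe samples large enough that placebo misfit dominates sampling error. We treat the quantile-based test and not its CDF-mixture counterpart for job titles. We assume independent cells, whereas resume data contain the same workers in successive quarters. We also do not know whether the bound $c_m$ holds in general when some weights are zero. Finally, the theorems concern the calibration of the test and do not show that VGW's estimated effects are spurious.

## 4 Conclusion

Under the linear model with linearly independent donors, replication of the treated firm changes the meaning of its placebo rank. With exact fit and positive weights, the most extreme rank has limiting null probability at least $P(F_{1,m}>1)$, and this constant cannot be improved. Nearby inexact fits give probability about one half. Other scores restore size under exact fit only by giving up power at the parametric rate. Achieving both requires a procedure outside this class of rankings.

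---

# Appendix

## A Limits of the prediction errors

Standardize by setting $\hat Q_{jt}=(\hat F_{jt}^{-1}-\alpha_t)/\beta_t$. This leaves the fitted weights unchanged because they sum to one. Define
$$e_{jt}=\hat Q_{jt}-\sum_k\hat\lambda_k^{(j)}\hat Q_{kt}.$$
Let $\bar\beta_{\rm pre}^2$ and $\bar\beta^2_{\rm post}$ be the averages of $\beta_t^2$ before and after treatment, and put $\kappa=\bar\beta_{\rm post}/\bar\beta_{\rm pre}$. Let $w_t$ be $\beta_t^2$ normalized to sum to one within each of the two blocks. Then
$$x_j^2=\bar\beta_{\rm pre}^2\sum_{t\le m}w_t\|e_{jt}\|^2,\qquad\frac{r_j^2}{\kappa^2}=\frac{\sum_{t>m}w_t\|e_{jt}\|^2}{\sum_{t\le m}w_t\|e_{jt}\|^2}.\tag{A-1}$$

Consider an effect of order $\delta_n\to0$, and set $h_t=0$ for $t\le m$. The null is the case $h\equiv0$. An empirical quantile function is the population quantile function composed with a uniform empirical quantile function. The uniform quantile process converges weakly in supremum norm to a Brownian bridge (van der Vaart and Wellner, 1996, Section 3.9.4). By the mean value theorem,
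$$\hat Q_{jt}=Q_j+\mathbf 1\{j=0\}\delta_nh_t+n^{-1/2}Z^n_{jt},\qquad (Z_{jt}^n)\Rightarrow(Q_j'\mathbb B_{jt}),\tag{A-2}$$
where the $\mathbb B_{jt}$ are independent Brownian bridges.

Let $\rho_j$ be $Q_j$ minus its projection onto the convex hull of the functions $Q_k$ in its pool. Under exact fit, define the cone
$$U=\Big\{u\in\mathbb R^J:\ \sum_ju_j=0,\ u_j\ge0\text{ whenever }\lambda_j=0\Big\}.$$
Let $\Pi$ be the metric projection onto $\{\sum_ju_jQ_j:u\in U\}$, and set
$$\zeta_t=Q_0'\mathbb B_{0t}-\sum_{j=1}^J\lambda_jQ_j'\mathbb B_{jt},\qquad\mu=\frac1m\sum_{t\le m}\Pi\zeta_t .$$
The $\zeta_t$ are iid centered Gaussian elements of $L^2(\mathcal Q)$ whose covariance has infinite rank.

**Lemma A-1.** *Let Assumption 1 hold, with an effect of order $\delta_n\to0$.*

*(i) For all $j$ and $t$, $e_{jt}\to\rho_j$ in probability. If $\rho_j\neq0$, then $x_j\to\bar\beta_{\rm pre}\|\rho_j\|$ and $r_j\to\kappa$ in probability.*

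*(ii) If the fit is exact, then $\rho_j\ne0$ for all $j\ge1$, and $\sqrt n(e_{0t}-\delta_nh_t)\Rightarrow\zeta_t-\mu$ jointly in $t$.*

*Proof.* (i) Apply the weights fitted for firm $j$ in one pre-treatment period to the population functions $Q_k$, and call the result $z$. By (A-2) and optimality, $\|Q_j-z\|\le\|\rho_j\|+O_P(n^{-1/2})$. Since $z$ lies in the convex hull, the projection inequality gives
$$\|Q_j-z-\rho_j\|^2\le\|Q_j-z\|^2-\|\rho_j\|^2=o_P(1).$$
Averaging over the pre-treatment periods yields
$$\hat\rho_j:=Q_j-\sum_k\hat\lambda_k^{(j)}Q_k\to\rho_j\quad\text{in probability}.\tag{A-3}$$
The claims now follow from (A-1) and (A-2).

(ii) Suppose $Q_j$ were a convex combination of its pool, with weight $c\in[0,1]$ on $Q_0$. Substitute $Q_0=\sum_k\lambda_kQ_k$ and compare the coefficients of $Q_j$. This gives $c\lambda_j=1$, so $Q_0=Q_j$, which is excluded.

Fix $t\le m$. Let $\hat u_t$ be $\sqrt n$ times the deviation of firm $0$'s period-$t$ weights from $\lambda$. It minimizes
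$$\Big\|\zeta_t^n-\sum_ju_j\hat Q_{jt}\Big\|^2\quad\text{over }u\in\sqrt n(\Delta^J-\lambda),\qquad\text{where }\zeta_t^n=Z_{0t}^n-\sum_j\lambda_jZ_{jt}^n .$$
The point $u=0$ is feasible and the empirical Gram matrix has a positive definite limit. Hence $\hat u_t=O_P(1)$.

For large $n$, the feasible set agrees with $U$ on the ball of radius $n^{1/4}$. By convexity, $\hat u_t$ therefore minimizes over $U$ with probability tending to one. The minimizer of a strictly convex quadratic over $U$ is continuous in the coefficients, so $\sum_j\hat u_{tj}Q_j\Rightarrow\Pi\zeta_t$, jointly with (A-2). Finally, for every $t$,
$$\sqrt n(e_{0t}-\delta_nh_t)=\zeta_t^n-\frac1m\sum_{s\le m}\sum_j\hat u_{sj}\hat Q_{jt}\Rightarrow\zeta_t-\mu.\qquad\blacksquare$$

## B A comparison inequality for Gaussian quadratic forms

**Proposition A-1.** *Let $m\ge1$ be an integer. Let $a_1\ge a_2\ge\dots\ge0$ and $b_1\ge b_2\ge\dots\ge0$ be summable, with $a_1>0$, and suppose that*
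$$\sum_{j>km}b_j\le\sum_{i>k}a_i\qquad\text{for every integer }k\ge0.\tag{A-4}$$
*Then, for independent standard normal variables $g_i$ and $\tilde g_j$,*
$$P\Big(\sum_ia_ig_i^2>\sum_jb_j\tilde g_j^2\Big)\ge c_m .$$
*Equality holds when the only nonzero coefficients are $a_1=1$ and $b_1=\dots=b_m=1/m$.*

We write the probability as an average angle along a path of steepest descent, a classical contour for inversion integrals (Daniels, 1954). We then compare that angle pointwise with the angle in the equality case.

*Proof.* Write $X=\sum_ia_ig_i^2-\sum_jb_j\tilde g_j^2$. Its law has no atoms because $a_1>0$.

*Step 1: Reduction to finite forms with mean zero.* Replace $b_j$ by $(1-\varepsilon)b_j\mathbf 1\{j\le Nm\}$. In (A-4), only finitely many left sides are now nonzero, and those inequalities are strict. We may therefore also truncate $a$ at any sufficiently large index. These finite forms approximate $X$ in $L^1$, so it suffices to treat finite sequences.

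Next, increase $b_1$ until $\sum_jb_j=\sum_ia_i$. This preserves (A-4) and can only lower $P(X>0)$.

*Step 2: The probability as an average angle.* Let $(\gamma_l)$ list the nonzero numbers among the $a_i$ and the $-b_j$. They sum to zero. On the upper half-plane, define with principal logarithms
$$L(s)=\sum_l\log(1-\gamma_ls).$$
Then $\mathbb Ee^{iyX/2}=e^{-L(iy)/2}$ for $y>0$. The derivative $L'(s)=\sum_l(s-1/\gamma_l)^{-1}$ has strictly negative imaginary part.

For fixed $y>0$, the function $x\mapsto\operatorname{Im}L(x+iy)$ is thus strictly decreasing. It has a positive limit at $-\infty$ and a negative limit at $+\infty$, because the $\gamma_l$ take both signs. Its unique zero defines a smooth curve $\Gamma$, given by $s(y)=x(y)+iy$.

On $\Gamma$ the value $\ell(y)=L(s(y))$ is real. Taking imaginary parts in $s'=\ell'/L'(s)$ gives $1=\ell'\operatorname{Im}(1/L'(s))$, so $\ell'>0$. Also $\ell\to\infty$ as $y\to\infty$, since $|1-\gamma_ls|\ge|\gamma_l|y$.

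Near zero,
$$L(s)=-\tfrac12s^2\sum_l\gamma_l^2+O(|s|^3).$$
For small fixed $\delta>0$ we have $L'(\delta)<0<L'(-\delta)$, and hence $|x(y)|<\delta$ for small $y$. Thus $s(y)\to0$ and $\ell\to0$ as $y\to0$. Since $\ell>0$, the expansion forces $\arg s(y)\to\pi/2$.

We may now parametrize $\Gamma$ by $\ell\in(0,\infty)$. Write $\theta(\ell)\in(0,\pi)$ for the argument of the corresponding point. The inversion formula of Gil-Pelaez (1951) reads
$$P(X>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-L(iy)/2}\big)\frac{dy}y .$$
Use Cauchy's theorem to move the integral of $e^{-L(s)/2}\,ds/s$ from the imaginary axis to $\Gamma$, joining the two by circular arcs centered at zero. The small arc contributes $o(1)$ because its angle vanishes. The large arc contributes $o(1)$ because $e^{-L/2}\to0$ uniformly on it. On $\Gamma$ we have $\operatorname{Im}(ds/s)=d\theta$. Integration by parts then gives
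$$P(X>0)=\frac12+\frac1\pi\int_0^\infty e^{-\ell/2}\,d\theta(\ell)=\frac1{2\pi}\int_0^\infty\theta(\ell)e^{-\ell/2}\,d\ell.\tag{A-5}$$

*Step 3: The equality case.* Let $L_*(s)=\log(1-s)+m\log(1+s/m)$, with curve $\Gamma_*$ and angle $\theta_*$. For this form, (A-5) equals $c_m$. We claim that $\theta_*$ is nonincreasing, so that in particular $\theta_*\le\pi/2$.

For $s=x+iy\in\Gamma_*$, put $z=-\arg(1-s)\in(0,\pi)$. Then $\arg(1+s/m)=z/m$, so $\cot z=(1-x)/y$ and $\cot(z/m)=(m+x)/y$. Consequently
$$\frac{m+1}y=\cot z+\cot\frac zm,\qquad(m+1)\cot\theta_*=\cot\frac zm-m\cot z .$$
By the first identity, $z$ increases with $y$, and hence with $\ell$. The right side of the second has derivative
$$m\Big[\frac1{\sin^2z}-\frac1{m^2\sin^2(z/m)}\Big]\ge0,$$
because $\sin z\le m\sin(z/m)$. This proves the claim.

By (A-5), it remains to prove $\theta(\ell)\ge\theta_*(\ell)$ for each $\ell$. Fix $\ell$ and write the corresponding point of $\Gamma$ as $re^{i\theta}$. We may assume $\theta<\pi/2$.

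*Step 4: The leading coefficients carry large angles.* For $u\ge0$, define
$$A(u)=-\arg(1-ue^{i\theta})\in[0,\pi-\theta),\qquad B(u)=\arg(1+ue^{i\theta})\in[0,\theta).$$
Their derivatives are
$$A'(u)=\frac{\sin\theta}{|1-ue^{i\theta}|^2},\qquad B'(u)=\frac{\sin\theta}{|1+ue^{i\theta}|^2}.$$
Both functions increase. Since $\cos\theta>0$, the function $B$ is concave and $A(u)>mB(u/m)$ for small $u>0$. Let
$$u_*=\inf\{u>0:A(u)\le mB(u/m)\}\in(0,\infty].$$

Divide $b$ into consecutive blocks of length $m$. Let $N_i$ be the sum of the $b_j$ in block $i$, and let $B_i$ be the sum of the $B(rb_j)$ in that block. The equation $\operatorname{Im}L(re^{i\theta})=0$ says
$$\sum_iB_i=\sum_iA(ra_i).\tag{A-6}$$
Let $k$ be the number of indices with $ra_i\ge u_*$, and put $\phi(v)=mB(rv/m)$. We claim that
$$\sum_{i>k}B_i\le\sum_{i>k}\phi(N_i)\le\sum_{i>k}\phi(a_i)\le\sum_{i>k}A(ra_i).\tag{A-7}$$
The first inequality is Jensen's. For the second, concavity gives $\phi(N_i)-\phi(a_i)\le\phi'(a_i)(N_i-a_i)$. The factors $\phi'(a_i)$ are nonnegative and nondecreasing in $i$, and every tail sum of $N_i-a_i$ is nonpositive by (A-4). Summation by parts gives the inequality. The third follows from the definition of $u_*$, and it is strict if $k=0$.

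Comparing (A-6) with (A-7) shows that $k\ge1$, so $u_*$ is finite. With $A_*=A(u_*)$, it also shows that
$$\sum_{i\le k}B_i\ge\sum_{i\le k}A(ra_i)\ge kA_* .$$
Since $B_1$ is the largest of the $B_i$, we conclude that
$$A(ra_1)\ge A_*,\qquad B_1\ge A_*.\tag{A-8}$$

*Step 5: Comparing the two curves.* We have $\operatorname{Im}\big(e^{-i\theta}(1\pm ue^{i\theta})\big)=-\sin\theta$. Therefore
$$|1-ue^{i\theta}|=\frac{\sin\theta}{\sin(\theta+A(u))},\qquad|1+ue^{i\theta}|=\frac{\sin\theta}{\sin(\theta-B(u))}.$$
On $(-\theta,\pi-\theta)$, define
$$f(z)=\log\frac{\sin\theta}{\sin(\theta+z)}+z\cot\theta .$$
This function is convex with $f(0)=f'(0)=0$. It is thus nonnegative and increases away from zero in both directions. By (A-6) the linear terms cancel in the following sum, so
$$\ell=\sum_if\big(A(ra_i)\big)+\sum_jf\big(-B(rb_j)\big).$$
Keep only the terms with $i=1$ or $j\le m$. Jensen's inequality and (A-8) give
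$$\ell\ge f\big(A(ra_1)\big)+mf(-B_1/m)\ge f(A_*)+mf(-A_*/m)=:\ell_* .$$
By continuity, $A_*=mB(u_*/m)$. Hence $u_*e^{i\theta}$ lies on $\Gamma_*$ and $L_*(u_*e^{i\theta})=\ell_*$. Step 3 now yields $\theta=\theta_*(\ell_*)\ge\theta_*(\ell)$. $\blacksquare$

## C Proof of Theorem 1

*Step 1: The two-point limit.* By Lemma A-1 and (A-1), $r_j/\kappa\to1$ in probability for $j\ge1$, while $r_0/\kappa\Rightarrow R=(Y_{\rm post}/Y_{\rm pre})^{1/2}$. Here
$$Y_{\rm post}=\sum_{t>m}w_t\|\zeta_t-\mu\|^2,\qquad Y_{\rm pre}=\sum_{t\le m}w_t\|\zeta_t-\mu\|^2 .$$
Both variables are almost surely positive. Indeed, $\mu$ lies in a fixed finite-dimensional space, which almost surely contains no $\zeta_t$. Given the pre-treatment variables, $Y_{\rm post}$ is a nondegenerate noncentral Gaussian quadratic form. Hence $R$ has no atoms, and the first assertion holds with $\omega=P(R>1)$.

*Step 2: The lower bound.* With positive weights, $U$ is a subspace. Thus $\Pi$ is an orthogonal projection and $\mu=\Pi\bar\zeta$, where $\bar\zeta=m^{-1}\sum_{t\le m}\zeta_t$.

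Anderson's (1955) inequality states that translating a centered Gaussian vector cannot increase its probability of lying in a closed symmetric convex set. Applying it conditionally on the pre-treatment variables gives
$$\omega\ge P(Y>Y_{\rm pre}),\qquad Y=\sum_{t>m}w_t\|\zeta_t\|^2 .$$
The variables $Y$ and $Y_{\rm pre}$ are independent nonnegative Gaussian quadratic forms. Let $(a_i)$ and $(b_j)$ be their ordered eigenvalues. We verify (A-4).

Expand $\zeta_t=\sum_i\sqrt{\nu_i}\,g_{it}\varphi_i$, with $\nu_1\ge\nu_2\ge\cdots$, orthonormal $\varphi_i$, and independent standard normal $g_{it}$. The eigenvalues of $Y$ are the products $w_t\nu_i$ with $t>m$. A sum of $k$ of them has the form $\sum_i\tau_i\nu_i$ with $0\le\tau_i\le1$ and $\sum_i\tau_i\le k$. It is therefore at most $\nu_1+\dots+\nu_k$. Since $\sum_ia_i=\sum_i\nu_i$,
$$\sum_{i>k}a_i\ge\sum_{i>k}\nu_i.\tag{A-9}$$

In $Y_{\rm pre}$, the coefficient of $g_{is}^2$ for $s\le m$ is
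$$\nu_i\sum_{t\le m}w_t\Big\|\mathbf 1\{t=s\}\varphi_i-\frac{\Pi\varphi_i}m\Big\|^2=\nu_i\Big[w_s\Big(1-\frac{2\|\Pi\varphi_i\|^2}m\Big)+\frac{\|\Pi\varphi_i\|^2}{m^2}\Big].$$
Its sum over $s$ is $\nu_i(1-\|\Pi\varphi_i\|^2/m)\le\nu_i$. By Ky Fan's maximum principle, the sum of the $km$ largest eigenvalues is at least the sum of the $km$ diagonal entries with $i\le k$. Subtracting from the trace gives
$$\sum_{j>km}b_j\le\sum_{i>k}\nu_i .$$
Together with (A-9), this is (A-4). Proposition A-1 proves part 1.

*Step 3: A family of examples.* Let $\sigma$ be smooth and positive on $[0,1]$, and put $Q_0(q)=1+\int_0^q\sigma$. The functions $\sin(i\pi q/\bar q)$, $i\ge1$, form an orthogonal basis of $L^2(\mathcal Q)$. Choose $J-1$ of them, call them $\psi_1,\dots,\psi_{J-1}$, and put $\psi_J=-\sum_{j<J}\psi_j$. Set
$$Q_j=Q_0+\varepsilon\psi_j,\qquad\alpha_t=0 .$$

For small $\varepsilon>0$, every $Q_j'$ is positive. The donors are linearly independent. Indeed, evaluating a vanishing linear combination at $q=0$ shows that its coefficients sum to zero, and orthogonality then shows that they are all equal. The fit is exact with $\lambda_j=1/J$, and $\Pi$ projects onto the span of the chosen sines.

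As $\varepsilon\to0$, the $\zeta_t$ converge in law to $\sqrt{1+1/J}\,\sigma\mathbb B_t$, with independent bridges $\mathbb B_t$. The constant does not affect $R$. In computing limit points of $\omega$, we may therefore take $\zeta_t=\sigma\mathbb B_t$. Here and in each successive limit below, $Y_{\rm post}-Y_{\rm pre}$ converges in law to an atomless variable, so the probability that it is positive converges too.

*Step 4: Sharpness.* Keep $J$ fixed and let the frequencies of the chosen sines tend to infinity. Then $\Pi\zeta_t\to0$ almost surely. Next let $\sigma^2(q)\,dq$ converge weakly to a point mass at some $q_0\in(0,\bar q)$, so that $\|\zeta_t\|^2\to\mathbb B_t(q_0)^2$. The probability converges to
$$P\Big(\sum_{t>m}w_tg_t^2>\sum_{t\le m}w_tg_t^2\Big)$$
with independent standard normal $g_t$. Take $\beta_t=1$ for $t<T$ and let $\beta_T\to\infty$. The limit is $c_m$, which proves part 2.

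For part 3, choose the first $J-1$ sines and let $J\to\infty$, so that $\mu\to\bar\zeta$. Let $\sigma^2(q)\,dq$ converge weakly to the measure with mass $1/(q_i(1-q_i))$ at each of the points $q_i=\eta^i$, $i=1,\dots,k$, where $0<\eta<\bar q$. As $\eta\to0$, the standardized variables $\mathbb B_t(q_i)$ become independent. Hence $Y_{\rm post}-Y_{\rm pre}$ converges in law to a sum of $k$ independent copies of
$$\sum_{t>m}w_t(g_t-\bar g)^2-\sum_{t\le m}w_t(g_t-\bar g)^2,\qquad\bar g=\frac1m\sum_{t\le m}g_t .$$
This variable has mean $2/m>0$. The law of large numbers, as $k\to\infty$, proves part 3.

*Step 5: Zero weights.* Let $T=m+1$. We construct exchangeable scores, as in conformal prediction (Vovk, Gammerman and Shafer, 2005). Put
$$\tilde\mu=\frac1m\sum_{t=1}^T\Pi\zeta_t,\qquad\Psi_t=\|\zeta_t-\tilde\mu\|^2+\frac1m\|\Pi\zeta_t\|^2 .$$
The vector $(\Psi_1,\dots,\Psi_T)$ is exchangeable.

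The function $z\mapsto\frac12\|\Pi z\|^2$ is the supremum of $\langle v,z\rangle-\frac12\|v\|^2$ over $v$ in the cone, and the supremum is attained at $v=\Pi z$. The function is therefore convex with subgradient $\Pi z$. Using $\mu=\tilde\mu-\Pi\zeta_T/m$, we obtain for $t\le m$
$$\begin{aligned}\|\zeta_T-\mu\|^2-\|\zeta_t-\mu\|^2&=\|\zeta_T-\tilde\mu\|^2-\|\zeta_t-\tilde\mu\|^2+\frac2m\langle\Pi\zeta_T,\zeta_T-\zeta_t\rangle\\&\ge\Psi_T-\Psi_t .\end{aligned}$$
With probability at least $1/(m+1)$, $\Psi_T$ is a largest score, and then $R\ge1$. Since $P(R=1)=0$, part 4 follows. $\blacksquare$

## D Proof of Theorem 2

Below, $c$ and $C$ are positive constants that depend only on $\bar q$ and the reference functions $Q^\circ_j$.

The distance to a convex hull is continuous in the target and the vertices. By Lemma A-1(ii), for small $\delta$ we therefore have $\|\rho_j\|\ge c$ for $j\ge1$ throughout the neighborhood. We also have $c\le Q_j'\le C$ for all $j$.

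The population weights $\lambda$ of firm $0$ are unique and continuous in the quantile functions, by linear independence. Since the fit is inexact, $\rho_0=Q_0-\sum_k\lambda_kQ_k$ is nonzero. Moreover,
$$\eta:=\sup_{\mathcal Q}|\rho_0|+\sup_{\mathcal Q}|\rho_0'|$$
tends to zero uniformly over the neighborhood as $\delta\to0$.

*Step 1: Expanding the ratios.* Define
$$W_k^n=\sum_{t>m}w_tZ_{kt}^n-\sum_{t\le m}w_tZ_{kt}^n .$$
By (A-2), $(W_k^n)\Rightarrow(\gamma Q_k'\mathbb B_k)$, with independent bridges and $\gamma^2=\sum_tw_t^2$. Each residual can be written as
$$e_{jt}=\hat\rho_j+n^{-1/2}\Big(Z^n_{jt}-\sum_k\hat\lambda_k^{(j)}Z^n_{kt}\Big),$$
where $\hat\rho_j$ does not depend on $t$. Its squared norm cancels in the difference between the numerator and the denominator in (A-1). With (A-3), this gives
$$\frac{\sqrt n}2\Big(\frac{r_j^2}{\kappa^2}-1\Big)=\frac{\big\langle\rho_j,\;W_j^n-\sum_k\hat\lambda_k^{(j)}W_k^n\big\rangle}{\|\rho_j\|^2}+o_P(1).$$

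For $j\ge1$, the leading term is at most $2\max_k\|W_k^n\|/\|\rho_j\|$ in absolute value. For $j=0$, (A-3) implies $\hat\lambda^{(0)}\to\lambda$. Define
$$G=\frac{\big\langle\rho_0,\;Q_0'\mathbb B_0-\sum_k\lambda_kQ_k'\mathbb B_k\big\rangle}{\|\rho_0\|^2},\qquad M=C\max_k\|\mathbb B_k\|,$$
with $C$ large enough. The factor $\gamma$ cancels, and the portmanteau theorem yields
$$\liminf_nP\Big(p=\frac1{J+1}\Big)\ge P(G>M),\qquad\liminf_nP(p=1)\ge P(G<-M).\tag{A-10}$$

*Step 2: A small misfit gives $G$ a large variance.* Let $H(u)$ be $\int_0^{\min(u,\bar q)}\rho_0Q_0'$ minus its mean over $u\in[0,1]$. Then $\langle\rho_0,Q_0'\mathbb B_0\rangle=-\int_0^1H\,d\mathbb B_0$, which has variance $v^2:=\int_0^1H^2$. By independence, the standard deviation of $G$ is at least $v/\|\rho_0\|^2$.

The function $H$ has mean zero and is constant beyond $\bar q$, so it vanishes somewhere in $\mathcal Q$. Integrating the derivatives of $H^2$ and $\rho_0^2$ gives
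$$\sup_{\mathcal Q}H^2\le Cv\|\rho_0\|,\qquad\sup_{\mathcal Q}\rho_0^2\le\frac{\|\rho_0\|^2}{\bar q}+2\|\rho_0\|\,\|\rho_0'\|\le C\eta\|\rho_0\| .$$
Integration by parts now yields
$$c\|\rho_0\|^2\le\int_{\mathcal Q}\rho_0H'\le2\sup_{\mathcal Q}|\rho_0|\,\sup_{\mathcal Q}|H|+\eta v\le C\|\rho_0\|\sqrt{\eta v}+\eta v .$$
Hence $\|\rho_0\|^2\le C\eta v$. The centered Gaussian variable $G$ thus has standard deviation at least $1/(C\eta)$.

*Step 3: Conclusion.* For every $z>0$, both $P(G>M)$ and $P(G<-M)$ are at least
$$P(G>z)-P(M>z)\ge\frac12-Cz\eta-P(M>z).$$
Choose $z$ so that $P(M>z)\le\varepsilon/2$, and then $\delta$ so that $Cz\eta\le\varepsilon/2$. The theorem follows from (A-10). $\blacksquare$

## E Proof of Theorem 3

Write $s(x,r)=S(x,xr)$. This function is continuous and nondecreasing in $r$. Comparisons between two of its values are preserved when both first arguments are multiplied by the same positive constant.

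*Step 1: The function $s(\cdot,r)$ is monotone.* If it is injective, this follows from continuity. Otherwise $s(x_1,r)=s(x_2,r)$ for some $x_1\ne x_2$, and unit-freeness makes the function periodic in $\log x$. It then attains a maximum at some $x^*$. From $s(cx^*,r)\le s(x^*,r)$ we get $s(cx,r)\le s(x,r)$ for all $c,x>0$, so the function is constant.

*Step 2: A threshold ratio.* Suppose (a) fails. Then $\limsup_nP(p_S<1)>0$ at some population with exact fit, under the null or an effect of order $n^{-1/2}$. By Lemma A-1, $x_0\to0$ and $r_0=O_P(1)$. For $j\ge1$, $x_j$ has a positive limit and $r_j\to\kappa$.

There are therefore a finite $K$ and a sequence of realizations, each with some $j\ge1$, such that
$$s(x_0,r_0)>s(x_j,r_j),\qquad r_0\le K,\qquad r_j\ge\kappa/2,\qquad x_0/x_j\to0 .$$
Put $s_0=s(1,\kappa/2)$. Rescaling by $1/x_j$ and using monotonicity in $r$ shows that $s(\xi,K)>s_0$ along a sequence $\xi\to0$. By Step 1, this holds for all small $\xi$. Hence
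$$r_*=\inf\{r>0:\ s(\xi,r)>s_0\text{ for all small }\xi\}$$
is finite.

*Step 3: Failure of (a) implies (b).* If $r_*>0$, choose any $r'\in(0,r_*)$. If $r_*=0$, set $r'=\kappa/2$. In both cases there is $\xi'>0$ with $s(\xi',r')\le s_0$. Choose also any $r''>r_*$.

Take any population with exact fit. Rescale its post-treatment outcomes so that $\bar\beta_{\rm post}/\bar\beta_{\rm pre}$ equals a chosen $\kappa'\in(0,r')$. This changes neither the $w_t$ nor the variable $R$ of Appendix C. Under the null, $r_0\Rightarrow\kappa'R$. For each $j\ge1$, we have $x_0/x_j\to0$ in probability and $P(r_j\le r')\to1$. Outside an event of vanishing probability, $r_0>r''$ therefore implies
$$s(\xi'x_0/x_j,\,r_0)>s_0\ge s(\xi',r_j)\qquad\text{for all }j\ge1 .$$
By unit-freeness, firm $0$ then has the strictly largest score. Thus
$$\liminf_nP\Big(p_S=\frac1{J+1}\Big)\ge P(R>r''/\kappa').$$

If $r_*>0$, take $\kappa'$, $r'$ and $r''$ close to $r_*$. The right side approaches $P(R>1)=\omega$. If $r_*=0$, let $r''\to0$, and it approaches one. This proves (b). Statements (a) and (b) are incompatible by Theorem 1.

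*Step 4: Every slower rate is attainable.* Since $M_n\to\infty$, there is a continuous, positive, increasing function $\phi$ with $\phi(\sqrt{M_n})\ge n$ for all large $n$. Define
$$S(x,y)=y\,\phi(y/x).$$
This function is continuous, increasing in $y$ and homogeneous of degree one, so it is a score.

Under exact fit and any vanishing effect, Lemma A-1 shows that each placebo score has a finite positive limit. Under the null or an effect of order $n^{-1/2}$, we have $y_0\to0$ and $r_0=O_P(1)$. The treated score then tends to zero, which gives (a).

Under a nonzero effect of order $M_n/\sqrt n$, Lemma A-1(ii) shows that $\sqrt n\,y_0/M_n$ has a positive limit and that $\sqrt n\,x_0=O_P(1)$. Hence $r_0\ge\sqrt{M_n}$ with probability tending to one. On that event the treated score is at least $ny_0$, which diverges in probability. Therefore $P(p_S=1/(J+1))\to1$. $\blacksquare$
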